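# Universal Global Error and Worst-Case Amplification for the First-Order EDM Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brosse and Dalalyan (2026) bounded the error of one step of the deterministic EDM sampler independently of the data law. After $K$ steps, their estimate carries an amplification factor $e^{\Lambda_K}$ that is known only a posteriori. We prove distribution-free bounds for the whole sampler. For every data law on $\mathbb R^d$ with finite second moment, the 2-Wasserstein discretization error is $O(d/\sqrt K)$, with a constant that depends only on the noise schedule. The bound extends, still without an amplification factor, to learned denoisers with accurate values and Jacobians. In fixed dimension we determine the worst-case order exactly. Both in $W_p$ and pathwise in $\mathbb L_p$, it equals $\min\{1,1/(p(1-\vartheta^2))\}$, where $\vartheta$ is the ratio of the final to the initial noise level. In particular, first-order convergence in $W_2$ is uniform over data laws if $\vartheta>1/\sqrt2$. If $\vartheta<1/\sqrt2$, it fails for a single law with finite moments of all orders.

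## 1 Introduction

The first-order EDM predictor (Karras et al., 2022), also known as DDIM (Song et al., 2021), turns noise into data by $K$ Euler steps along the probability flow. Between two modes of the data, this flow can separate neighboring points arbitrarily fast. Accurate steps therefore do not automatically give an accurate output.

The main result of Brosse and Dalalyan (2026) is a universal bound on the error of one step. Gao and Jiao (2026) have since lowered its dimension factor from $d^{3/2}$ to the sharp $d^{5/4}$. Neither bound controls the effect of later steps. The resulting global estimate is $O(e^{\Lambda_K}/K)$, where $\Lambda_K$ is computed from the laws of the sampler, and it becomes a rate only once the growth of $\Lambda_K$ is assumed (Brosse and Dalalyan, 2026, Theorem 11 and Corollary 12).

A priori Wasserstein bounds restrict the data law. They use strong log-concavity (Gao and Zhu, 2025), a uniform bound on the posterior covariance (Vardanyan and Dalalyan, 2026), or bounded support, with a constant exponential in the squared radius (Beyler and Bach, 2025). We ask whether universality survives all $K$ steps, and at which order.

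The answer comes in three parts.

1. **Universal confinement.** We attach to each point a local radius that bounds all later displacements of the sampler. At noise level $\sigma$, this radius is typically $O(\sigma\sqrt d)$, whatever the data law (Proposition 3).

2. **Universal global error.** For the oracle denoiser, the final error is $O(d/\sqrt K)$ in $W_2$ and $O(d^{3/2}/K)$ in $W_1$, uniformly over data laws (Theorem 5). The $W_2$ bound also covers learned denoisers and Gaussian initialization. It requires no contraction at any noise level.

3. **Exact order.** In fixed dimension, we prove upper and lower bounds that match up to logarithms, in every $W_p$ and for every pair of noise endpoints (Theorem 8). They identify how much of the convergence order can be lost to amplification.

For learned denoisers we assume accuracy of the Jacobian, which the a posteriori bound does not need. Proofs are in Appendices A–C, and Appendix D compares the results with earlier work.

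## 2 Setting and Error Decomposition

Let $X_0\sim q\in\mathcal P_2(\mathbb R^d)$ and $Z\sim\mathcal N(0,I)$ be independent. Let $\mu_\sigma$ and $p_\sigma$ be the law and density of $X_\sigma=X_0+\sigma Z$, and set
$$D_\sigma(x)=\mathbb E[X_0\mid X_\sigma=x],\qquad v_\sigma(x)=\frac{x-D_\sigma(x)}{\sigma},$$
$$\Sigma_\sigma(x)=\operatorname{Cov}(Z\mid X_\sigma=x),\qquad M_\sigma(x)=\mathbb E[|Z|^2\mid X_\sigma=x].$$
Thus $\nabla D_\sigma=\Sigma_\sigma$ and $M_\sigma=|v_\sigma|^2+\operatorname{tr}\Sigma_\sigma$. On compact intervals of positive noise levels, $v$ is smooth and has linear growth, and the flow $\Psi_{\sigma',\sigma}$ of $\mathrm dx/\mathrm d\sigma=v_\sigma(x)$ maps $\mu_\sigma$ to $\mu_{\sigma'}$ (Brosse and Dalalyan, 2026, Appendix B).

Fix a schedule $\overline\sigma=\sigma_0>\dots>\sigma_K=\underline\sigma>0$. A subscript $j$ stands for $\sigma_j$. Write
$$\ell_j=\sigma_j-\sigma_{j+1},\quad a_j=\frac{\ell_j}{\sigma_j},\quad b_j=\frac{\ell_j}{\sigma_{j+1}},\quad \bar a=\max_ja_j,\quad \vartheta=\frac{\underline\sigma}{\overline\sigma},\quad L=1+\log\frac1\vartheta .$$
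Then $\sum_ja_j\le L-1$. We assume throughout that $\bar a\le1/2$, so $b_j\le2a_j$. The EDM grid, uniform in $\sigma^\rho$ with $\rho\in(0,1]$, has $\bar a\le(\vartheta^{-\rho}-1)/(\rho K)$. The geometric grid has $\bar a\le L/K$.

The oracle and learned predictors are
$$\Phi_j(x)=(1-a_j)x+a_jD_j(x),\qquad \widehat\Phi_j(x)=(1-a_j)x+a_j\widehat D_j(x).$$
Lemma 3 of Brosse and Dalalyan (2026) gives
$$\|\Psi_{\sigma_{j+1},\sigma_j}-\Phi_j\|_{\mathbb L_2(\mu_j)}\le4\sqrt d\,(d+3)\,a_j^2\sigma_j. \tag{1}$$
The sampler laws are $\widehat\mu_{j+1}=(\widehat\Phi_j)_\#\widehat\mu_j$, started from $\widehat\mu_0=\mu_{\overline\sigma}$, and $e_K=W_2(\widehat\mu_K,\mu_K)$. Gaussian initialization is treated in Corollary 6.

**Assumption 1.** Each $\widehat D_j$ is $C^1$, and there is $B\ge0$ such that, for all $j<K$ and $x\in\mathbb R^d$:

- (i) $b_j\operatorname{Sym}\nabla\widehat D_j(x)\succeq-\frac12I$, where $\operatorname{Sym}$ is the symmetric part;
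- (ii) $|\widehat D_j(x)-D_j(x)|\le B+\frac14|x-D_j(x)|$;
- (iii) $\varepsilon_j:=\sigma_j^{-1}\|\widehat D_j-D_j\|_{\mathbb L_2(\mu_j)}+\|\nabla\widehat D_j-\nabla D_j\|_{\mathbb L_2(\mu_j)}\le\sqrt d$, with the Frobenius norm on matrices.

The oracle satisfies this assumption for every $q$, with $B=\varepsilon_j=0$. For a Lipschitz network, (i) only restricts the step size. The constant $B$ need not be small: (ii) holds with $B=2R$ if the data and the denoiser outputs lie in a ball of radius $R$.

We decompose the error as a signed measure. Set
$$E_j=\widehat\mu_j-\mu_j,\qquad H_j=(\widehat\Phi_j)_\#\mu_j-\mu_{j+1}.$$
Then $E_0=0$ and $E_{j+1}=(\widehat\Phi_j)_\#E_j+H_j$. For every $\phi$ of at most quadratic growth, it follows that
$$\int\phi\,\mathrm dE_K=\sum_{j<K}\int(\phi\circ\widehat\Phi_j-\phi)\,\mathrm dE_j+\sum_{j<K}\int\phi\,\mathrm dH_j. \tag{2}$$
Propagation enters (2) through the distance traveled by misplaced mass. No derivative of the composed sampler appears.

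In Sections 3–4 and Appendices A–B, $C$ denotes an absolute constant that may change between occurrences.

## 3 Universal Confinement

Define the *local radius* $r_\sigma\ge0$ by
$$r_\sigma^2(x)=\sigma^2\left(2d+\log\frac{\int e^{-\sqrt d\,|x-y|/\sigma}\,q(\mathrm dy)}{\int e^{-|x-y|^2/(2\sigma^2)}\,q(\mathrm dy)}\right).$$
The ratio compares the noisy density at $x$ with the mass of $q$ in a wider neighborhood. This normalization removes all dependence on the overall spread of $q$.

**Lemma 2.** For every $q$ and $\sigma>0$:

- (a) $r_\sigma^2\ge\sigma^2(d+M_\sigma/4)$;
- (b) $\mathbb E\exp(r_\sigma^2(X_\sigma)/\sigma^2)\le e^{2d}$;
- (c) $r_\sigma$ is $\frac32$-Lipschitz;
- (d) $\mathbb E\,r_\sigma^2(x+\zeta)\le r_\sigma^2(x)+d\,\mathbb E|\zeta|^2$ for every $x$ and every centered random vector $\zeta$.

Set $w_j=r_j^2+LB^2$.

**Proposition 3 (Confinement).** Under Assumption 1, let $0\le i\le K$, let $x_i\in\mathbb R^d$, and set $x_{j+1}=\widehat\Phi_j(x_j)$ for $j\ge i$. Then
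$$\max_{i\le j\le K}\sigma_j^2M_j(x_j)+\sum_{j=i}^{K-1}\frac{|x_{j+1}-x_j|^2}{a_j}\le C\,w_i(x_i).$$
In particular, $\sum_{j\ge i}|x_{j+1}-x_j|\le C\sqrt{L\,w_i(x_i)}$.

The proof treats the predictor as a descent method for a normalized log-density. The estimate holds from every starting point, so it applies to mass that has already left the exact law. We next bound how much mass each step misplaces. Let
$$m_j=\mathbb E|X_0-D_j(X_{\sigma_j})|^2,\qquad \kappa_j=\sigma_j^{-2}\big[a_j(m_j-m_{j+1})+a_j^2m_j\big].$$

**Proposition 4 (Weighted local error).** Under Assumption 1, for every $j<K$ and every real $n\ge d$,
$$\int w_{j+1}\,\mathrm d|H_j|\le C\Big[(n\sigma_j^2+LB^2)\kappa_j+e^{-n}a_j^2\sigma_j^2+a_j\sqrt d\,(d\sigma_j^2+LB^2)\,\varepsilon_j\Big].$$

## 4 Global Error Bound

Let $\tau_q^2=\operatorname{tr}\operatorname{Cov}(X_0)/d$. Fix $\tau\in(0,\overline\sigma]$ with $\tau\ge\min\{\tau_q,\overline\sigma\}$, and set
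$$s_\tau=\tau\big(1+\log(\overline\sigma/\tau)\big)\le\overline\sigma .$$

**Theorem 5 (Universal global bound).** Let $q\in\mathcal P_2(\mathbb R^d)$ and $\bar a\le1/2$. Under Assumption 1,
$$e_K^2\le CL\,(\mathrm{Disc}_K+\mathrm{Learn}_K),$$
where
$$\mathrm{Disc}_K=\bar a\,d\,(d\,s_\tau^2+L^2B^2),\qquad \mathrm{Learn}_K=\sqrt d\sum_{j<K}a_j(d\sigma_j^2+LB^2)\,\varepsilon_j .$$
For the oracle denoiser,
$$e_K\le Cd\,s_\tau\sqrt{L\bar a}\le Cd\,\overline\sigma\sqrt{L\bar a},\qquad W_1(\widehat\mu_K,\mu_K)\le Cd^{3/2}\,\overline\sigma\sqrt L\;\bar a. \tag{3}$$

The proof applies (2) to a smooth optimal transport potential. As with the local bound (1), the estimates in terms of $\overline\sigma$ involve $q$ only through its dimension. The version with $s_\tau$ shows that a large starting noise costs only logarithmic factors.

**Corollary 6 (Gaussian initialization).** In the setting of Theorem 5, let $q$ be centered and $\iota=d\tau_q^2/(2\overline\sigma^2)\le1/2$. Let $\widehat\mu_K^{\rm G}$ be the output law of the sampler started from $\mathcal N(0,\overline\sigma^2I)$. For every $R>0$,
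$$W_2(\widehat\mu_K^{\rm G},q)\le2\big(e_K+\underline\sigma\sqrt d\big)+\Big(4\iota R^2+2\,\mathbb E\big[|X_0|^2\mathbf 1_{|X_0|>R}\big]\Big)^{1/2}.$$

With $R=\sqrt{\overline\sigma}$, the last term tends to zero as $\overline\sigma\to\infty$. For a quantitative example, suppose $\mathbb E|X_0|^4\le\nu d^2\tau_q^4$ and let $\epsilon\in(0,1)$. Take $R^2=\nu d\tau_q^2/\epsilon^2$, $\iota=\epsilon^4/(2\nu)$ and $\underline\sigma=\epsilon\tau_q$. Then $O(d\epsilon^{-2}\log^4(2\nu d/\epsilon))$ geometric oracle steps give $W_2(\widehat\mu_K^{\rm G},q)\le C\epsilon\tau_q\sqrt d$.

## 5 Worst-Case Amplification and the Exact Order

We now fix $d$ and the endpoints, use the oracle, and refine an EDM or geometric grid. Only the property $\ell_j\asymp1/K$ is used. Here and in Appendix C, the constants $c,C>0$ may depend on $d$, $p$, the endpoints and the grid family, but not on $q$ or $K$.

Let $Y\sim\mu_{\overline\sigma}$ and $Y_\sigma=\Psi_{\sigma,\overline\sigma}(Y)$, and let $\widehat Y_j$ be the oracle iterates started at $Y$. Define
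$$J=\int_{\underline\sigma}^{\overline\sigma}\operatorname{tr}\Sigma_\sigma(Y_\sigma)\,\frac{\mathrm d\sigma}\sigma,\qquad \Theta=\frac{r_{\overline\sigma}(Y)}{\overline\sigma},\qquad p_\star=\frac1{1-\vartheta^2}.$$
The flow amplifies an infinitesimal perturbation by at most $e^J$. By Lemma 2, $\Theta\ge1$ and $\mathbb P(\Theta>t)\le e^{2d-t^2}$.

**Proposition 7 (Universal amplification).** For every $q$ and $t\ge1$,
$$\mathbb E\big[e^{p_\star J}\mathbf 1_{\Theta\le t}\big]\le Ct^d .$$

The exponent $p_\star$ determines the order of convergence. Set
$$\mathcal W_K(p)=\sup_{q\in\mathcal P_2(\mathbb R^d)}W_p(\widehat\mu_K,\mu_K),\qquad \mathcal S_K(p)=\sup_{q\in\mathcal P_2(\mathbb R^d)}\|\widehat Y_K-Y_{\underline\sigma}\|_{\mathbb L_p}.$$

**Theorem 8 (Exact worst-case order).** Let $1\le p<\infty$ and let $K$ be large enough.

- (a) If $p<p_\star$, then $c/K\le\mathcal W_K(p)\le\mathcal S_K(p)\le C/K$.
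- (b) If $p\ge p_\star$, then
$$c\,(\log K)^{-3}K^{-p_\star/p}\le\mathcal W_K(p)\le\mathcal S_K(p)\le C(\log K)^{(d+7)/2}K^{-p_\star/p}.$$
- (c) There is one law $q_\star$, with finite moments of all orders, such that $W_p(\widehat\mu_K,\mu_K)=K^{-p_\star/p+o(1)}$ for every pair of endpoints and every $p\ge p_\star$.

**Rates under refinement.** Corollary 12 of Brosse and Dalalyan (2026) gives $e_K=O(K^{-(1-\omega)})$ under the hypothesis $\Lambda_K\le\omega\log K+O(1)$. Put $\omega_\star=(1-p_\star/2)_+$. Theorem 8 proves that conclusion for every $\omega>\omega_\star$ without the hypothesis, uniformly in $q$. For $0\le\omega<\omega_\star$ the conclusion fails at $q_\star$, and so does the hypothesis. Slow convergence, which is preasymptotic in their mixture experiment, can thus be permanent.

Since $p_\star\to1$ as $\vartheta\to0$, no exponent larger than $1/2$ can replace the square root in the $W_2$ bound (3). For the standard endpoints $(\underline\sigma,\overline\sigma)=(0.002,80)$, the worst-case order in $W_2$ exceeds $1/2$ by less than $10^{-9}$.

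## 6 Discussion and Limitations

Gaussian smoothing controls the propagation of errors as well as their creation. For the oracle, amplification costs at most half an order in $W_2$ and none in $W_1$.

We have not determined the sharp power of $d$ in Theorem 5. Products of one-dimensional laws show that the factor $d$ in (3) cannot be lowered below $\sqrt d$. The constants in Theorem 8 are not claimed to be polynomial in $d$, and its logarithmic factors are not optimized. Finally, denoiser accuracy in $\mathbb L_2$ alone cannot replace Assumption 1 (Zhou, 2026), but we do not derive that assumption from training.

## A Universal Confinement

### A.1 Posterior Inequalities

For $\lambda>0$, define
$$U_\sigma(x)=-\log\int e^{-|x-y|^2/(2\sigma^2)}q(\mathrm dy),\qquad V_\lambda(x)=-\log\int e^{-\lambda|x-y|}q(\mathrm dy),$$
and $\Gamma_{\sigma,\lambda}=U_\sigma-V_\lambda$. The function $V_\lambda$ is $\lambda$-Lipschitz, $p_\sigma=(2\pi\sigma^2)^{-d/2}e^{-U_\sigma}$, and $r_\sigma^2=\sigma^2(2d+\Gamma_{\sigma,\sqrt d/\sigma})$.

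Write $\mathbb E_{\sigma,x}$ for integration in $y$ against the law of $X_0$ given $X_\sigma=x$, with $Z=(x-y)/\sigma$ and $W=Z-v_\sigma(x)$. Bayes' formula gives
$$e^{U_\sigma(x)-U_{\sigma'}(x')}=\mathbb E_{\sigma,x}\exp\Big(\frac{|Z|^2}2-\frac{|x'-y|^2}{2\sigma'^2}\Big),\qquad e^{\Gamma_{\sigma,\lambda}(x)}=\mathbb E_{\sigma,x}\exp\Big(\frac{|Z|^2}2-\lambda\sigma|Z|\Big). \tag{4}$$
By Jensen's inequality,
$$U_{\sigma'}(x')\le U_\sigma(x)+\frac{\mathbb E_{\sigma,x}|x'-y|^2}{2\sigma'^2}-\frac{M_\sigma(x)}2, \tag{5}$$
$$\Gamma_{\sigma,\lambda}\ge\tfrac12M_\sigma-\lambda\sigma\sqrt{M_\sigma}\ge\tfrac14M_\sigma-\lambda^2\sigma^2. \tag{6}$$
Fubini's theorem and $|z|\ge\|z\|_1/\sqrt d$ give
$$\mathbb E\,e^{\Gamma_{\sigma,\lambda}(X_\sigma)}=(2\pi\sigma^2)^{-d/2}\int e^{-\lambda|z|}\,\mathrm dz\le\Big(\frac{\sqrt d}{\lambda\sigma}\Big)^d. \tag{7}$$

For a step from $x$ at level $j$, write $N=v_j(x)$ and $\xi=(\widehat D_j(x)-D_j(x))/\sigma_j$. Then
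$$\widehat\Phi_j(x)=x-\ell_j(N-\xi),\qquad \frac{\widehat\Phi_j(x)-y}{\sigma_{j+1}}=N+b_j\xi+(1+b_j)W .$$
Since $W$ is centered, (5) yields
$$U_{j+1}(\widehat\Phi_j(x))\le U_j(x)+\big(b_j+\tfrac12b_j^2\big)\operatorname{tr}\Sigma_j(x)+b_j|N||\xi|+\tfrac12b_j^2|\xi|^2. \tag{8}$$

*Proof of Lemma 2.* Take $\lambda=\sqrt d/\sigma$. Parts (a) and (b) are (6) and (7). By (5),
$$U_\sigma(x+h)\le U_\sigma(x)+\frac{\langle v_\sigma(x),h\rangle}\sigma+\frac{|h|^2}{2\sigma^2}. \tag{9}$$
Part (a) gives $\sigma(|v_\sigma|+\sqrt d)\le3r_\sigma$. Hence
$$r_\sigma^2(x+h)\le r_\sigma^2(x)+3r_\sigma(x)|h|+\tfrac12|h|^2\le\big(r_\sigma(x)+\tfrac32|h|\big)^2,$$
which proves (c).

For (d), let $\pi(\mathrm dy)$ be the probability measure proportional to $e^{-\lambda|x-y|}q(\mathrm dy)$. Let $u_y=(x-y)/|x-y|$, with $u_x=0$. Convexity of the norm and Hoeffding's lemma give
$$V_\lambda(x)-V_\lambda(x+h)\le\log\int e^{-\lambda\langle u_y,h\rangle}\pi(\mathrm dy)\le-\lambda\int\langle u_y,h\rangle\,\pi(\mathrm dy)+\tfrac12\lambda^2|h|^2 .$$
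Add (9), multiply by $\sigma^2$ and average over $h=\zeta$. The linear terms vanish, and $(1+d)/2\le d$. ∎

### A.2 Proof of Proposition 3

Keep $\lambda=\sqrt d/\sigma_i$ fixed along the trajectory. Set
$$F_j=\sigma_j^2\,\Gamma_{\sigma_j,\lambda}(x_j),\qquad t_j=\sigma_j^2-\sigma_{j+1}^2,\qquad P=\max_{i\le j\le K}\sigma_j\sqrt{M_j},$$
where quantities at level $j$ are evaluated at $x_j$. We have
$$\sigma_{j+1}^2\big(b_j+\tfrac12b_j^2\big)=\tfrac12t_j,\qquad \sigma_{j+1}^2b_j\le\tfrac12t_j,\qquad \sigma_{j+1}^2b_j^2\le t_j,\qquad \sigma_{j+1}^2\ell_j\le\tfrac12\sigma_jt_j .$$
Therefore (8) and the Lipschitz bound on $V_\lambda$ give
$$\frac{F_{j+1}-F_j}{t_j}\le-\Gamma_{\sigma_j,\lambda}+\tfrac12\operatorname{tr}\Sigma_j+\tfrac12|N||\xi|+\tfrac12|\xi|^2+\tfrac12\lambda\sigma_j(|N|+|\xi|).$$
By (6), the first two terms sum to at most $-\frac12|N|^2+\lambda P$. We also have $\sigma_j|N|\le P$, $\lambda\sigma_j\le\sqrt d$ and, by Assumption 1(ii), $|\xi|^2\le2B^2/\sigma_j^2+|N|^2/8$. Young's inequality now gives
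$$\frac{F_{j+1}-F_j}{t_j}\le-\tfrac14|N|^2+\tfrac32\lambda P+|\xi|^2+\frac d4\le-\tfrac18|N|^2+\tfrac32\lambda P+\frac{2B^2}{\sigma_j^2}+\frac d4 .$$

Multiply by $t_j$ and sum over $i\le j<k$, using $\sum_jt_j\le\sigma_i^2$ and $t_j\le2a_j\sigma_j^2$. At the two ends, $F_i=r_i^2-2d\sigma_i^2$, and $F_k\ge\sigma_k^2M_k/4-d\sigma_i^2$ by (6). Since $\lambda\sigma_i^2\le r_i$, we obtain
$$\tfrac14\sigma_k^2M_k+\tfrac18\sum_{j=i}^{k-1}t_j|v_j|^2\le r_i^2+\tfrac32r_iP+4LB^2 .$$
Maximizing over $k$ gives $P^2\le Cw_i$. Taking $k=K$ then gives $\sum_jt_j|v_j|^2\le Cw_i$. Finally,
$$|x_{j+1}-x_j|^2/a_j=\ell_j\sigma_j|N-\xi|^2\le C(t_j|v_j|^2+a_jB^2),$$
which proves the first claim. The second follows from the Cauchy–Schwarz inequality and $\sum_ja_j\le L$. ∎

### A.3 Proof of Proposition 4

Drop the index $j$ from $a,b,\ell,\Sigma,M$. Let $X=X_{\sigma_j}$ and $X'=X_{\sigma_{j+1}}$, so that $X'=\Phi_j(X)-\ell W$ with $\mathbb E[W\mid X]=0$. We use the identity $|H_j|=2H_j^+-H_j$.

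**The density ratio.** By Assumption 1(i), $\widehat\Phi_j$ is strongly monotone, hence a $C^1$ diffeomorphism of $\mathbb R^d$. A change of variables gives $H_j^+=(\widehat\Phi_j)_\#\big((1-Q)_+\mu_j\big)$, where
$$Q=\frac{(p_{j+1}\circ\widehat\Phi_j)\det\nabla\widehat\Phi_j}{p_j}=\det(I+b\nabla\widehat D_j)\exp\big(U_j-U_{j+1}\circ\widehat\Phi_j\big).$$
Let $A=\nabla\widehat D_j-\Sigma$. For $t\in[0,1]$, the symmetric part of $I+b\Sigma+tbA$ is at least $I/2$, so the inverse of this matrix has operator norm at most $2$. Differentiating its log-determinant in $t$ shows that
$$\log\det(I+b\nabla\widehat D_j)\ge\log\det(I+b\Sigma)-2b\sqrt d\,\|A\|_F .$$
Combine this with (8), with $(1-Q)_+\le\min\{1,(-\log Q)_+\}$, and with $\min\{1,b^2|\xi|^2/2\}\le b|\xi|$. The result is
$$(1-Q)_+\le\chi+b(1+|N|)|\xi|+2b\sqrt d\,\|A\|_F, \tag{10}$$
where $\chi=b\operatorname{tr}\Sigma-\log\det(I+b\Sigma)+\frac12b^2\operatorname{tr}\Sigma\ge0$.

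**The mean of $\chi$.** Suppose that, besides $X$, we observe $X_0$ in independent Gaussian noise of variance $\sigma_j^2/b$. The pair is equivalent to one observation with noise variance $\sigma_j^2/(1+b)\ge\sigma_{j+1}^2$, so its Bayes risk is at least $m_{j+1}$. Given $X$, the best estimator that is affine in the new observation has risk $\sigma_j^2\operatorname{tr}[\Sigma(I+b\Sigma)^{-1}]$. Since $m_j=\sigma_j^2\,\mathbb E\operatorname{tr}\Sigma$,
$$m_j-m_{j+1}\ge\sigma_j^2\,\mathbb E\operatorname{tr}\big[b\Sigma^2(I+b\Sigma)^{-1}\big].$$
Applying $u-\log(1+u)\le u^2/(1+u)$ to the eigenvalues of $b\Sigma$ gives $\mathbb E\chi\le2\kappa_j$. Also $\chi\le b^2(M^2+M)$, so $\|\chi\|_{\mathbb L_4}\le Ca^2d^2$ by the conditional Jensen inequality.

**The positive part.** Put $\Xi=r_{j+1}(X')/\sigma_{j+1}+|Z|+|N|$. Lemma 2(c) and Assumption 1(ii) give
$$r_{j+1}(\Phi_j(X))\le\sigma_j\Xi,\qquad r_{j+1}(\widehat\Phi_j(X))\le\sigma_j\Xi+B .$$
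Lemma 2(b) and $\mathbb Ee^{|N|^2/4}\le\mathbb Ee^{|Z|^2/4}=2^{d/2}$ imply $\mathbb Ee^{\Xi^2/36}\le3e^{d/2}\le e^{2d}$. Hence $\|\Xi\|_{\mathbb L_8}\le C\sqrt d$ and $\mathbb P(\Xi^2>216n)\le e^{-4n}$. Splitting on this event and using Hölder's inequality,
$$\mathbb E[\Xi^2\chi]\le Cn\kappa_j+Ca^2d^3e^{-2n}\le C(n\kappa_j+a^2e^{-n}).$$
Now multiply (10) by $w_{j+1}(\widehat\Phi_j(X))\le2\sigma_j^2\Xi^2+3LB^2$ and take expectations. By the Cauchy–Schwarz inequality, the terms with $\xi$ and $A$ contribute at most $Ca\sqrt d\,(d\sigma_j^2+LB^2)\varepsilon_j$. Thus $\int w_{j+1}\,\mathrm dH_j^+$ satisfies the claimed bound.

**The signed part.** Since $H_j$ has total mass zero,
$$-\int w_{j+1}\,\mathrm dH_j=\mathbb E\big[r_{j+1}^2(X')-r_{j+1}^2(\Phi_j(X))\big]+\mathbb E\big[r_{j+1}^2(\Phi_j(X))-r_{j+1}^2(\widehat\Phi_j(X))\big].$$
By Lemma 2(d), the first term is at most $da^2m_j\le n\sigma_j^2\kappa_j$. Lemma 2(c) gives $r^2(x)-r^2(x')\le3r(x)|x-x'|$, so the second is at most $3\sigma_j\ell\,\mathbb E[\Xi|\xi|]\le Ca\sigma_j^2\sqrt d\,\varepsilon_j$. ∎

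**Relation to prior work: density ratios.** Inequality (5) is the EM inequality underlying Gaussian mean shift (Carreira-Perpiñán, 2007). Li et al. (2024) track density ratios along a deterministic sampler under Jacobian accuracy. Aghapour and Bayraktar (2026) bound a one-step ratio from one side through Jensen's inequality and a log-determinant, as we do in (10). Summing errors through denoising risks follows Benton et al. (2024) and Wainwright (2026). Our additions are the radius $r_\sigma$, the confinement estimate and the weighted form of the local bound.

## B The Global Wasserstein Bound

### B.1 A Smooth Transport Potential

**Lemma 9.** Let $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ and $e=W_2(\mu,\nu)$. There is $\phi\in C^1$ with 2-Lipschitz gradient such that
$$\int\phi\,\mathrm d(\nu-\mu)\ge e^2/2,\qquad \|\nabla\phi\|_{\mathbb L_2(\mu)}\le2e,\qquad\|\nabla\phi\|_{\mathbb L_2(\nu)}\le2e .$$

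*Proof.* An optimal coupling $(\zeta,\zeta')$ of $(\mu,\nu)$ satisfies $\zeta'\in\partial f(\zeta)$ almost surely for a proper lower semicontinuous convex $f$ (Villani, 2003, Theorem 2.12). The Moreau envelope $\tilde f(z)=\min_x\{f(x)+|z-x|^2/2\}$ is $C^1$, the map $2\nabla\tilde f-\mathrm{Id}$ is 1-Lipschitz, and $\nabla\tilde f(\zeta+\zeta')=\zeta'$.

Set $\phi(x)=\tilde f(2x)-|x|^2$. Its gradient is 2-Lipschitz and equals $\zeta'-\zeta$ at $(\zeta+\zeta')/2$. Expanding at this midpoint gives $\phi(\zeta')-\phi(\zeta)\ge|\zeta'-\zeta|^2/2$, and $|\nabla\phi|\le2|\zeta'-\zeta|$ at both endpoints. Take expectations. ∎

The first inequality is the Wasserstein–Zolotarev comparison of Bołbotowski and Bouchitté (2025). We also need the two gradient bounds.

### B.2 Proof of Theorem 5

Write $\mathcal E=\mathrm{Disc}_K+\mathrm{Learn}_K$.

**Summing the local errors.** We have $m_j\le d\min\{\sigma_j,\tau\}^2$. Moreover, $\sum_{\sigma_j\le\tau}a_j\sigma_j^2\le\tau^2$ and $\sum_{\sigma_j>\tau}a_j\le1+\log(\overline\sigma/\tau)$. Therefore
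$$\sum_j\sigma_j^2\kappa_j\le\bar a\Big(m_0+\sum_ja_jm_j\Big)\le\bar a\,d\tau^2\big(3+\log(\overline\sigma/\tau)\big). \tag{11}$$
Summation by parts gives $\sum_j(m_j-m_{j+1})/\sigma_j^2\le d+2d\sum_ja_j$, so $\sum_j\kappa_j\le3\bar adL$. Proposition 4 with $n=d+2\log(\overline\sigma/\tau)$ now yields
$$\sum_j\int w_{j+1}\,\mathrm d|H_j|\le C\mathcal E. \tag{12}$$

**Propagation.** Let $\widehat\Phi_{i,j}=\widehat\Phi_{j-1}\circ\dots\circ\widehat\Phi_i$, with $\widehat\Phi_{i,i}=\mathrm{Id}$. The recursion for $E_j$ gives $|E_j|\le\sum_{i=1}^j(\widehat\Phi_{i,j})_\#|H_{i-1}|$. Hence, for nonnegative functions $f_j$,
$$\sum_j\int f_j\,\mathrm d|E_j|\le\sum_{i=1}^K\int\sum_{j\ge i}f_j\circ\widehat\Phi_{i,j}\;\mathrm d|H_{i-1}|. \tag{13}$$
Let $h_j(x)=|\widehat\Phi_j(x)-x|$. Combining (12), (13) and Proposition 3 gives
$$\sum_j\int\frac{h_j^2}{a_j}\,\mathrm d|E_j|\le C\mathcal E,\qquad \max_j\int\Big(|\widehat\Phi_{j,K}(x)-x|^2+\sigma_j^2M_j(x)\Big)\,\mathrm d|E_j|\le CL\mathcal E. \tag{14}$$

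Take $\phi$ from Lemma 9 for $(\mu,\nu)=(\mu_K,\widehat\mu_K)$. Its gradient satisfies
$$|\nabla\phi(x)|^2\le2|\nabla\phi(\widehat\Phi_{j,K}(x))|^2+8|\widehat\Phi_{j,K}(x)-x|^2,$$
$$|\nabla\phi(x)|^2\le2\,\mathbb E\big[|\nabla\phi(X_{\underline\sigma})|^2\mid X_{\sigma_j}=x\big]+8\sigma_j^2M_j(x).$$
Integrate the first inequality against $E_j^+\le\widehat\mu_j$ and the second against $E_j^-\le\mu_j$. By Lemma 9 and (14),
$$\int|\nabla\phi|^2\,\mathrm d|E_j|\le16e_K^2+CL\mathcal E .$$
We have $|\phi\circ\widehat\Phi_j-\phi|\le h_j|\nabla\phi|+h_j^2$. By the Cauchy–Schwarz inequality with weights $a_j$, the first sum in (2) is at most
$$(C\mathcal E)^{1/2}\big(L(16e_K^2+CL\mathcal E)\big)^{1/2}+C\mathcal E\le C\big(e_K\sqrt{L\mathcal E}+L\mathcal E\big). \tag{15}$$

**The local terms.** In the notation of Appendix A.3, $X'-\Phi_j(X)$ is conditionally centered, so
$$|\mathbb E\phi(X')-\mathbb E\phi(\Phi_j(X))|\le a_j^2m_j .$$
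Since $\|\Phi_j(X)-X_{\underline\sigma}\|_{\mathbb L_2}\le2\sigma_j\sqrt d$, we have $\|\nabla\phi(\Phi_j(X))\|_{\mathbb L_2}\le2e_K+4\sigma_j\sqrt d$. Using $\widehat\Phi_j=\Phi_j+\ell_j\xi$ and $\varepsilon_j\le\sqrt d$,
$$\Big|\int\phi\,\mathrm dH_j\Big|\le a_j^2m_j+\ell_j\varepsilon_j\big(2e_K+5\sigma_j\sqrt d\big).$$
Furthermore,
$$\Big(\sum_j\ell_j\varepsilon_j\Big)^2\le2\sum_j\ell_j\varepsilon_j\sum_{k\ge j}\ell_k\varepsilon_k\le2\sqrt d\sum_j\ell_j\sigma_j\varepsilon_j\le2\mathcal E .$$
Together with (11), this bounds the second sum in (2) by $C(e_K\sqrt{\mathcal E}+\mathcal E)$. Lemma 9 and (15) now give
$$e_K^2\le C\big(e_K\sqrt{L\mathcal E}+L\mathcal E\big).$$
As $e_K<\infty$, it follows that $e_K^2\le CL\mathcal E$.

**The $W_1$ bound.** Use the oracle, and take a 1-Lipschitz $\phi$ in (2). By (1), the second sum is at most $Cd^{3/2}\bar a\,\overline\sigma$. By (13) and Proposition 3, the first is at most $C\sqrt L\sum_j\int r_{j+1}\,\mathrm d|H_j|$. Lemma 2(a) gives $r_{j+1}\le2w_{j+1}/(\sigma_j\sqrt d)$, so Proposition 4 with $n=d$ bounds this by
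$$C\sqrt{Ld}\sum_j(\sigma_j\kappa_j+a_j^2\sigma_j).$$
Finally, $(m_j-m_{j+1})/\sigma_j\le2\sqrt d\,(\sqrt{m_j}-\sqrt{m_{j+1}})$, so $\sum_j\sigma_j\kappa_j\le3\bar ad\,\overline\sigma$. Kantorovich duality completes the proof. ∎

### B.3 Proof of Corollary 6

The density of $\mu_{\overline\sigma}$ with respect to $\mathcal N(0,\overline\sigma^2I)$ is
$$\mathbb E\exp\big((2\langle x,X_0\rangle-|X_0|^2)/(2\overline\sigma^2)\big)\ge e^{-\iota},$$
by Jensen's inequality. Pushing forward gives $\widehat\mu_K^{\rm G}=g\,\widehat\mu_K$ with $g\le e^\iota$. Reweight an optimal coupling of $(\widehat\mu_K,q)$ by $g$, evaluated at the first coordinate. This couples $\widehat\mu_K^{\rm G}$ with a law $fq$, where $f\le e^\iota$, and shows that
$$W_2(\widehat\mu_K^{\rm G},fq)\le e^{\iota/2}W_2(\widehat\mu_K,q)\le2(e_K+\underline\sigma\sqrt d).$$
Leaving common mass in place gives $W_2^2(fq,q)\le2\int|y|^2|f-1|\,\mathrm dq$. Here $|f-1|\le1$ and $\int|f-1|\,\mathrm dq=2\int(f-1)_+\,\mathrm dq\le2(1-e^{-\iota})\le2\iota$. Splitting the integral at $|y|=R$ proves the claim. ∎

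## C Amplification and the Exact Order

### C.1 Regularity Near a Trajectory

**Lemma 10.** The exact trajectory and all oracle iterates lie in a ball of center $Y$ and radius $C\Theta$. On this ball, for all $\sigma\in[\underline\sigma,\overline\sigma]$,
$$\sqrt{M_\sigma}\le C\Theta,\qquad\|\nabla v_\sigma\|\le C\Theta^2,\qquad\|\nabla^2v_\sigma\|+|\partial_\sigma v_\sigma|\le C\Theta^3 .$$

*Proof.* Let $\lambda=\sqrt d/\overline\sigma$. We have $\Gamma_{\overline\sigma,\lambda}(Y)\le\Theta^2$ and $M_{\overline\sigma}(Y)\le4\Theta^2$. Applying (5) from $(\overline\sigma,Y)$ gives $\Gamma_{\sigma,\lambda}(x)\le C(\Theta+|x-Y|)^2$ for all $x$. By (4), $\mathbb E_{\sigma,x}e^{|Z|^2/4}\le e^{d+\Gamma_{\sigma,\lambda}(x)}$. Integrating the resulting tail bound yields
$$\mathbb E_{\sigma,x}|Z|^3\le C(\Theta+|x-Y|)^3 .$$
In particular, $|v_\sigma(x)|\le C(\Theta+|x-Y|)$, and the continuous and discrete Grönwall lemmas give the first claim. The derivative bounds follow from the posterior identities
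$$\sigma\nabla v_\sigma=I-\Sigma_\sigma,\qquad\sigma^2\nabla^2v_\sigma=\mathbb E_{\sigma,x}W^{\otimes3},\qquad\sigma\,\partial_\sigma v_\sigma=\mathbb E_{\sigma,x}[W|Z|^2]-v_\sigma .\qquad∎$$

*Proof of Proposition 7.* Let $\lambda=1/t$ and $u(\sigma)=U_\sigma(Y_\sigma)-V_\lambda(Y_{\underline\sigma})$. Since $\partial_\sigma U_\sigma=-M_\sigma/\sigma$ and $\nabla U_\sigma=v_\sigma/\sigma$,
$$u'(\sigma)=-\operatorname{tr}\Sigma_\sigma(Y_\sigma)/\sigma,\qquad J=u(\underline\sigma)-u(\overline\sigma).$$
On the event $\{\Theta\le t\}$, (6) and Lemma 10 give
$$\operatorname{tr}\Sigma_\sigma(Y_\sigma)\le2u(\sigma)+2\lambda|Y_\sigma-Y_{\underline\sigma}|+2\lambda\sigma\sqrt{M_\sigma(Y_\sigma)}\le2(u(\sigma)+C_0),$$
with $C_0$ independent of $t$. Thus $\sigma^2(u(\sigma)+C_0)$ is nondecreasing in $\sigma$, and
$$J\le(1-\vartheta^2)(u(\underline\sigma)+C_0).$$
As $u(\underline\sigma)=\Gamma_{\underline\sigma,\lambda}(Y_{\underline\sigma})$ and $Y_{\underline\sigma}\sim\mu_{\underline\sigma}$, the claim follows from (7). ∎

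### C.2 Upper Bounds in Theorem 8

Interpolate the iterates linearly in $\sigma$, and let $\Delta_\sigma$ be the interpolant minus $Y_\sigma$. By Lemma 10 and Taylor's formula, between grid points,
$$-\frac{\mathrm d\Delta_\sigma}{\mathrm d\sigma}=\frac{\Sigma_\sigma(Y_\sigma)-I}{\sigma}\,\Delta_\sigma+O\big(\Theta^3|\Delta_\sigma|^2+\Theta^3/K\big).$$
As long as $|\Delta_\sigma|\le\Theta^{-3}$, Grönwall's lemma gives $|\Delta_\sigma|\le C_1\Theta^3e^J/K$. If $C_1\Theta^6e^J<K$, continuity shows that this bound holds down to $\underline\sigma$. In every case, $|\Delta_\sigma|\le C\Theta$ by Lemma 10. Therefore
$$|\widehat Y_K-Y_{\underline\sigma}|\le C\Theta\min\{1,\Theta^6e^J/K\}. \tag{16}$$

If $p<p_\star$, Hölder's inequality and Proposition 7 give
$$\mathbb E[\Theta^{7p}e^{pJ}]\le\sum_{t=1}^\infty t^{7p}(Ct^d)^{p/p_\star}\,\mathbb P(\Theta>t-1)^{1-p/p_\star}\le C .$$
With (16), this proves the upper bound in (a).

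If $p\ge p_\star$, use $\min\{1,x\}^p\le x^{p_\star}$ on $\{\Theta\le t\}$ to obtain
$$\mathbb E|\widehat Y_K-Y_{\underline\sigma}|^p\le Ct^{\,p+6p_\star+d}K^{-p_\star}+C\,\mathbb E[\Theta^p\mathbf 1_{\Theta>t}].$$
The last term is at most $Ce^{-t^2/2}$. Taking $t^2=2p_\star\log K$ proves the upper bound in (b). ∎

### C.3 Two-Point Laws and Sharpness

It suffices to treat $d=1$, since taking the product with a point mass leaves the dynamics of the first coordinate unchanged. In dimension one, both $Y\mapsto\widehat Y_K$ and $Y\mapsto Y_{\underline\sigma}$ are increasing. Their coupling is therefore optimal:
$$W_p(\widehat\mu_K,\mu_K)=\|\widehat Y_K-Y_{\underline\sigma}\|_{\mathbb L_p}. \tag{17}$$
Let $q_R$ be the probability measure proportional to $e\,\delta_R+e^{-1}\delta_{-R}$.

**Lemma 11.** There are $R_0,C_2>0$ with the following property. Let $q=q_R$ with $R\ge R_0$, and suppose that
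$$K\ge R^2,\qquad\exp\big(R^2/(2p_\star\underline\sigma^2)\big)\ge C_2KR^2 .$$
Then there is a set $\mathcal I\subset[-1,1]$ with $\mu_{\overline\sigma}(\mathcal I)\ge R^{-1}e^{-R^2/(2\underline\sigma^2)}$ such that $\widehat Y_K-Y_{\underline\sigma}\ge1/R$ whenever $Y\in\mathcal I$.

*Proof.* **A concave trajectory.** Here $D_\sigma(x)=R\tanh(1+Rx/\sigma^2)$. Let $x(\sigma)$ be the exact trajectory that ends at $z=-\underline\sigma^2/R$. Use the time $t=\log(\overline\sigma/\sigma)\in[0,T]$, and set
$$u=1+Rx/\sigma^2,\qquad\beta=R^2/\sigma^2,\qquad g=-\dot u .$$
Take $R_0\ge1$ large enough that $\beta\ge3$. From $\dot x=D_\sigma(x)-x$ and $\dot\beta=2\beta$, we find
$$g=1-u-\beta\tanh u,\qquad\dot g=(3+\beta\operatorname{sech}^2u)\,g-2(1-u),$$
with $u(T)=0$ and $g(T)=1$.

We claim that $g>g_0:=1/(3+\beta(T))$ on $[0,T]$. Otherwise, let $t_0<T$ be the last time at which $g=g_0$. On $[t_0,T]$ we have $g>0$, hence $u\ge0$ and $\tanh u\le1/3$, so $u<1/2$. It follows that $\dot g(t_0)\le1-2(1-u(t_0))<0$, which contradicts $g>g_0$ on $(t_0,T]$.

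The claim implies $0\le u<1/2$ throughout. Thus $|x(\sigma)|\le C/R$ and
$$\frac{\mathrm d^2x}{\mathrm d\sigma^2}=-\frac{Rg\operatorname{sech}^2u}{\sigma^2}\le-\frac cR .$$
With $x_j=x(\sigma_j)$, Taylor's formula gives $\Phi_j(x_j)\ge x_{j+1}+c/(RK^2)$.

**The shifted threshold.** Each $\Phi_j$ is an increasing bijection with $\Phi_j'\le1+CR^2/K$. Define $\widehat x_K=z$ and $\widehat x_j=\Phi_j^{-1}(\widehat x_{j+1})$. Backward induction gives $x_j\ge\widehat x_j$ and
$$x_j-\widehat x_j\ge\frac{x_{j+1}-\widehat x_{j+1}+c/(RK^2)}{1+CR^2/K}.$$
Unrolling this inequality and keeping the first $\lfloor K/R^2\rfloor$ terms yields $x_0-\widehat x_0\ge c_1/(KR^3)$. Every starting point in $\mathcal I_0=[x_0-c_1/(KR^3),x_0]$ therefore satisfies $Y_{\underline\sigma}\le z\le\widehat Y_K$.

**The misplaced mass.** For $|x|\le C/R$, we have $p_\sigma(x)\asymp e^{-R^2/(2\sigma^2)}$. Since $\underline\sigma^{-2}-\overline\sigma^{-2}=1/(p_\star\underline\sigma^2)$, the hypothesis gives
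$$\mu_{\overline\sigma}(\mathcal I_0)\ge\frac{c\,e^{-R^2/(2\overline\sigma^2)}}{KR^3}\ge\frac{cC_2}R\,e^{-R^2/(2\underline\sigma^2)},\qquad \mu_{\underline\sigma}([z-1/R,z])\le\frac CR\,e^{-R^2/(2\underline\sigma^2)}.$$
Let $\mathcal I$ be the set of points of $\mathcal I_0$ whose exact trajectory ends below $z-1/R$. For $C_2$ and $R_0$ large enough, it has the required properties. ∎

*Lower bound in (a).* Take $q=\mathcal N(0,1)$ and $f(\sigma)=\sqrt{1+\sigma^2}$. The exact step multiplies its input by $f(\sigma_{j+1})/f(\sigma_j)$. The predictor multiplies it by $(f(\sigma_j)-\ell_jf'(\sigma_j))/f(\sigma_j)>0$. Since $f''\ge c$, the ratio of the second factor to the first is at most $1-c/K^2$. Hence $|\widehat Y_K-Y_{\underline\sigma}|\ge c|Y_{\underline\sigma}|/K$, and (17) applies. ∎

*Lower bound in (b).* Choose $R$ such that $\exp(R^2/(2p_\star\underline\sigma^2))=K\log^2K$. Then $R^2\asymp\log K$, and Lemma 11 applies for large $K$. By (17),
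$$W_p^p(\widehat\mu_K,\mu_K)\ge R^{-1-p}(K\log^2K)^{-p_\star}.$$
Since $(1+p)/(2p)+2p_\star/p\le3$, this proves the claim. ∎

*Proof of (c).* Let $q_\star$ be the mixture, with weights proportional to $e^{-n}$ for $n\ge1$, of the laws $q_n$ translated by $n^3$. All its moments are finite. Given a large $K$, let $n$ be the least positive integer with $\exp(n^2/(2p_\star\underline\sigma^2))\ge K\log^2K$. Then Lemma 11 applies with $R=n$, and
$$n^2/(2\underline\sigma^2)=p_\star\log K+O(\sqrt{\log K}).$$

Move the origin to $n^3$ and let $|x|\le2n$. The atoms of the $n$th pair are within distance $3n$ of $x$ and have mass at least $ce^{-n}$. All other atoms are at distance at least $n^2$. By Bayes' formula, the denoisers of $q_\star$ and $q_n$ differ at $x$ by at most
$$e^{Cn^2}\sup_{t\ge n^2}(t+3n)\,e^{-t^2/(2\overline\sigma^2)}\le e^{-cn^4}.$$

The velocity of $q_n$ is $Cn^2$-Lipschitz, and its exact and discrete trajectories from $[-1,1]$ stay in $[-n,n]$. By the Grönwall lemmas, the corresponding trajectories for $q_\star$ stay within $e^{Cn^2-cn^4}$ of them, and in particular never leave $[-2n,2n]$. For $q_\star$, we thus have $\widehat Y_K-Y_{\underline\sigma}\ge1/(2n)$ on the set $\mathcal I$ of Lemma 11. The probability of this set is at least $ce^{-n}$ times its probability for $q_n$. By (17),
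$$W_p^p(\widehat\mu_K,\mu_K)\ge c\,e^{-n}n^{-1-p}e^{-n^2/(2\underline\sigma^2)}\ge K^{-p_\star}e^{-C\sqrt{\log K}}.$$
The matching upper bound is (b). ∎

**Relation to prior work: posterior moments and two-point laws.** Gao and Jiao (2026) use posterior exponential moments to obtain regularity along exact trajectories. Lemma 10 is an estimate of the same kind on a ball that also contains the iterates. Boïté et al. (2026) study the Euler map for two equally weighted atoms. By symmetry, that map sends no mass to the wrong atom, which is why our weights are unequal. Two-point laws with growing separation also produce nonstandard Wasserstein exponents for smoothed empirical measures (Block et al., 2022).

## D Comparison with Prior Analyses

The table lists discretization bounds with exact scores and fixed noise endpoints.

| Work | Data law | Bound |
|---|---|---|
| Brosse and Dalalyan (2026) | finite second moment | $d^{3/2}e^{\Lambda_K}/K$ in $W_2$, a posteriori |
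| Gao and Jiao (2026) | arbitrary | $d^{5/4}/K^2$ in $\mathbb L_2$, for one step |
| Beyler and Bach (2025) | support of radius $R$ | first order in $W_2$, with a factor $e^{R^2/(2\underline\sigma^2)}$ |
| Vardanyan and Dalalyan (2026) | posterior covariance bounded uniformly in space | $\sqrt d/K$ in $W_2$ for exponential Euler, with a constant exponential in the covariance parameter |
| Theorem 5 | finite second moment | $d/\sqrt K$ in $W_2$ and $d^{3/2}/K$ in $W_1$, uniformly in $q$ |
| Theorem 8 | finite second moment, fixed $d$ | order $\min\{1,p_\star/p\}$ in $W_p$ and $\mathbb L_p$, with matching lower bounds |

Total variation offers another route that avoids Lipschitz constants. Li et al. (2024) prove an $O(d\log^4K/K)$ bound when the support radius is polynomial in $K$. After projection onto a bounded support, such an estimate gives order $1/2$ in $W_2$, at the cost of the diameter; Appendix D.2 of arXiv:2612.19301 uses this conversion for laws on a cube. Theorem 5 needs neither a diameter nor a projection, because Proposition 3 bounds the motion of misplaced mass locally. Theorem 8 shows that, in fixed dimension, the true worst-case order is strictly larger than $1/2$ for every pair of positive endpoints.
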